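# Self-Truncation of Factorized Variational Inference for Beta Process Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that factorized variational inference truncates itself in additive latent feature models with binary, unweighted features, in fixed dimension, for data with all exponential moments. Take the linear-Gaussian model with unit noise and features in a ball of radius at least 3. Every maximizer of the variational objective, over dictionaries of arbitrary size, has at most $K_*$ nonconstant features, where $K_*$ depends on the data only through moment bounds. This holds for mean field and for blocks of any fixed size. For mean field with unbounded features, including Poisson likelihoods with a background rate, a similar bound holds for rare features whose norms lie in a fixed range. It follows that in these Gaussian and Poisson models, with a continuous base distribution of finite mean, near-optimal variational posteriors for the stick-breaking prior (truncated at $K\to\infty$, $K=o(\sqrt N)$) are inconsistent at almost every draw from the beta process. The exact posterior is consistent at almost every draw.

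## 1. Introduction

The beta process (Hjort, 1990; Thibaux & Jordan, 2007) is a prior for latent feature models in which more data reveal more features. Posterior inference is often variational. Doshi-Velez et al. (2009) gave a mean-field algorithm for the Indian buffet process (Griffiths & Ghahramani, 2006). Paisley et al. (2011) gave one for the stick-breaking beta process of Paisley et al. (2010). Both keep $K$ atoms, and both support this choice by bounding the distance between the truncated and infinite models. Later work extended these bounds (Campbell et al., 2019; Nguyen et al., 2020). Such bounds concern the model. They leave open whether the variational posterior goes on learning features as $K$ and the sample size $N$ grow.

Variational posteriors are known to be consistent in many nonparametric and mixture problems (Zhang & Gao, 2020; Pham et al., 2026). In parametric models with local latent variables, they converge to the optimizer of a profiled objective (Wang & Blei, 2019; Westling & McCormick, 2019), which need not be the truth (Wang & Titterington, 2004). Pruning of factors has been analyzed for Gaussian latent variables (Turner & Sahani, 2011; Nakajima et al., 2013; Stühmer et al., 2019). For the beta process, Shah et al. (2015) found empirically that the dependence among an observation's local variables is the most important one to keep. We know of no earlier bound on the number of binary features that the variational objective will select.

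In this paper, we prove such a bound for unweighted additive models in fixed dimension, when the data have all exponential moments.

- For mean field and a class of convex losses, near-optimal dictionaries have essentially a bounded number of rare features in each compact range of nonzero norms (Theorem 1).
- For the Gaussian model with features in a ball of radius at least 3, the total number of nonconstant features at an optimum is bounded. This remains true when dependence is kept within blocks of any fixed size (Theorem 2).
- Near-optimal variational posteriors inherit these bounds, under two conditions on the prior terms that we verify for the scheme of Paisley et al. (2011). For continuous base distributions with finite mean, they are then inconsistent at almost every draw from the prior, although the exact posterior is consistent (Theorems 3 and 4).

We also give two results on local solutions, one of which allows Gaussian weights.

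## 2. Beta Process Feature Models

### 2.1. The Additive Model

A beta process $H=\sum_k\pi_k\delta_{\phi_k}$ is built from a Poisson process of pairs $(\pi_k,\phi_k)$ with intensity $\alpha p^{-1}(1-p)^{\alpha-1}dp\,H_0(d\phi)$. Here $H_0$ has mass $\gamma$, and we call $H_0/\gamma$ the base distribution. An observation $x\in\mathcal X\subset\mathbb R^D$ is generated by

$$z_k\sim\text{Bernoulli}(\pi_k),\qquad s=\sum_kz_k\phi_k,\qquad p(x\mid s)=\text{const}\cdot e^{-h(x,s)}.\tag{1}$$

We write $P_H$ for its law. A *dictionary* $\theta$ is any finite list of pairs $(\pi_k,\phi_k)$ with $\pi_k\in[0,1]$, and it defines $P_\theta$ in the same way. Our two main examples are the following.

- The *Gaussian* model has $h=\frac12|x-s|^2$ on $S=\mathbb R^D$.
- The *Poisson* model has independent $x_i\sim\text{Poisson}(s_i+s_0)$ on $S=\mathbb R_+^D$, with a fixed background rate $s_0>0$.

### 2.2. Two Settings

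The data distribution $P$ need not belong to the model. We always assume that $X\sim P$ satisfies $\mathbb Ee^{t|X|}<\infty$ for every $t$.

**Setting I.** Features range over $S=\mathbb R^D$ or $\mathbb R^D_+$, and the variational distribution $q(z)$ is fully factorized. The loss $h\ge0$ is convex and three times continuously differentiable in $s$. With derivatives taken in $s$, it satisfies:

- **(C1)** $|\nabla^2h|+|\nabla^3h|\le C(1+|x|)$ and $|\nabla h|^2\le C(h+1+|x|^2)$.
- **(C2)** $|s|\le C(h+1+|x|)$.
- **(C3)** For each $\eta>0$, $h(x',s)\le(1+\eta)h(x,s)+C_\eta|x-x'|(1+|x|+|x'|)$.
- **(C4)** For each nonzero $\phi\in S$, with positive probability $\phi^\top\nabla^2h(X,s)\phi>0$ for all $s\in S$.

The Gaussian model satisfies these conditions. So does the Poisson model, provided no coordinate of $X$ is almost surely zero (Appendix A1).

**Setting II.** The model is Gaussian, and features range over the ball $|\phi|\le B$, where $3\le B<\infty$. A dictionary also includes a partition of its features into blocks of size at most $L$. The distribution $q(z)$ factorizes across blocks and is arbitrary within them. Mean field is the case $L=1$.

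## 3. The Variational Objective

### 3.1. The Profiled Lower Bound

Let $p_\theta$ be the prior on $z$. We define

$$J_\theta(x,q)=\mathbb E_qh(x,s)+\mathrm{KL}(q\|p_\theta),\qquad f_\theta(x)=\min_qJ_\theta(x,q),\qquad F(\theta)=\mathbb Ef_\theta(X).\tag{2}$$

Let $F_*$ be the infimum of $F$ over dictionaries of all sizes. When $P$ is the empirical distribution of $N$ points, $-NF$ is the variational EM objective, up to a constant.

### 3.2. The Variational Posterior

Variational Bayes also fits a distribution $Q$ to the global variables, and hence to $\theta$. Up to a constant, it maximizes

$$\mathcal L_N=-\sum_{n=1}^N\mathbb E_QJ_\theta(x_n,q_n)-G_N(Q),\tag{3}$$

where $G_N$ collects the prior and entropy terms of the global variables. We allow $q_n$ to depend on $\theta$, as in Hoffman & Blei (2015). For data drawn i.i.d. from $P$, we need only two properties.

- **(V1)** $\inf_QG_N(Q)\ge-o(N)$.
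- **(V2)** Almost surely, $\sup\mathcal L_N\ge-NF_*-o(N)$.

The first is automatic when $G_N$ is a KL divergence. The second holds when each fixed dictionary can be approximated at sublinear cost.

Paisley et al. (2011) write $\pi_k=V_ke^{-T_k}$, assign atom $k$ to a round $d_k\le R$, and put gamma priors on $\alpha$ and $\gamma$. Their objective is their equation (10). We sum their series (11) in full, and their bound (14) on the log factorial may be used or not. In Setting II, the blocks are consecutive runs of $L$ indices.

**Lemma 1** *Let $K\to\infty$, $K=o(\sqrt N)$ and $\ln R=O(\ln N)$. Suppose each point of the feature set is a mean-square limit of allowed factors $q(\phi_k)$ with finite KL divergence from the base distribution. Then the objective of Paisley et al. (2011), applied to model (1), satisfies (V1) and (V2).*

The condition on $q(\phi_k)$ holds for the usual Gaussian, truncated Gaussian and gamma families with their matching base distributions.

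### 3.3. A Discussion of the Term $e^{-\kappa}-1+\kappa$

We describe the mechanism here and prove it in the appendix. Let $q$ be the optimal mean-field distribution at $x$, and set

$$\ell_\phi=\exp\{-\mathbb E_q[h(x,s+\phi)-h(x,s)]\},\qquad\kappa=\mathbb E_q[h(x,s+2\phi)-2h(x,s+\phi)+h(x,s)].\tag{4}$$

Adding a feature $\phi$ with small probability $t$ lowers $F$ by about $t(\mathbb E\ell_\phi-1)$. At an optimum, therefore, $\mathbb E\ell_\phi\le1$ everywhere, with near equality at each rare feature in use. This is the analogue of the gradient condition of Lindsay (1983) for mixtures.

Now take several rare features near $\phi$, and give all their probability to one of them. The gain is of second order and is proportional to $\chi=\mathbb E[\kappa\ell_\phi^2-(\ell_\phi-1)^2]$. Since $\ell_{2\phi}=\ell_\phi^2e^{-\kappa}$,

$$\chi=2(\mathbb E\ell_\phi-1)+(1-\mathbb E\ell_{2\phi})+\mathbb E\big[(e^{-\kappa}-1+\kappa)\ell_\phi^2\big].\tag{5}$$

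The first term is nearly zero. The second is nonnegative by the gradient condition at the *doubled* feature. The third is strictly positive.

For the exact likelihood, the same calculation gives only the first two terms, with true likelihood ratios in place of $\ell$, and both vanish at the truth. The third term comes from the factorization. It makes merging profitable however rare the features are, so rare features cannot accumulate at $\phi$.

## 4. Self-Truncation

**Theorem 1** *In Setting I, for every $M>1$ there are $K_*<\infty$ and $c>0$ with the following property. Among the features of $\theta$ with $\pi_k\le1/2$ and $1/M\le|\phi_k|\le M$, discard the $K_*$ most probable, and let $U(\theta)$ be the sum of the remaining $\pi_k$. Then every dictionary, of any size, satisfies*

$$F(\theta)\ge F_*+c\min\{1,U(\theta)^2\}.\tag{6}$$

The gain in (5) vanishes as $\phi\to0$, so Theorem 1 does not exclude a cloud of very small features. The next theorem excludes it in the Gaussian case and also allows blocks. Let $v_k=\pi_k(1-\pi_k)|\phi_k|^2$ be the variance of feature $k$. Features with $v_k=0$ are constant and contribute only an intercept.

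**Theorem 2** *In Setting II there are $K_*<\infty$ and $c>0$ such that (6) holds for every dictionary, where $U(\theta)$ is now the sum of all but the $K_*$ largest $v_k$. Thus every minimizer of $F$ has at most $K_*$ nonconstant features. Moreover, $F_*$ is attained by a dictionary of size at most $K_*$. The constants depend only on $D$, $B$, $L$ and upper bounds on the exponential moments of $P$.*

In particular, one $K_*$ serves for all data sets in a given ball, whatever their size. Raising the truncation above $K_*$ does not improve the optimal variational EM objective at all. By comparison, $N$ draws from the prior use about $\alpha\gamma\ln N$ features.

Coordinate ascent need not find a global optimum. For features at least as large as the noise, local optimality is enough.

**Proposition 1** *Take the Gaussian model in Setting I. For every $F_0$ and $M$ there is a $K_*$ with the following property. If $\theta$ is a local minimizer of $F$ among dictionaries of its size, and $F(\theta)\le F_0$, then at most $K_*$ of its features have $0<\pi_k\le1/2$ and $1\le|\phi_k|\le M$.*

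We prove these results in Appendices A1–A3.

## 5. Consequences for Posterior Inference

### 5.1. The Unweighted Models

Let $Q_N$ be the global factor of any variational distribution whose objective is within $o(N)$ of $\sup\mathcal L_N$.

**Theorem 3** *In either setting, let the data be i.i.d. from $P$ and assume (V1) and (V2). With $U$ as in Theorem 1 or 2, almost surely $Q_N\{U(\theta)>\eta\}\to0$ for every $\eta>0$.*

To compare $\theta$ with $H$, we regard each as a point measure $\sum_k\delta_{(\pi_k,\phi_k)}$ on $(0,1]\times\mathbb R^D$, with the vague topology. The parameters $\alpha$ and $\gamma$ may be fixed or have priors.

**Theorem 4** *Take the Gaussian or Poisson model in Setting I, or take Setting II. Suppose the base distribution has a Lebesgue density on the feature set and a finite mean. For almost every $H$ drawn from the prior, if the data are i.i.d. from $P_H$ and (V1) and (V2) hold, then almost surely:*

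*(a) the exact posterior probability of every neighborhood of $H$ tends to one;*

*(b) the $Q_N$-probability of some neighborhood of $H$ tends to zero;*

*(c) in Setting II, $Q_N\{\|P_\theta-P_H\|_{TV}<\delta\}\to0$ for some $\delta>0$.*

The prior terms enter only through (V1) and (V2). As long as these hold, the failure persists under any stick-breaking representation, ordering of atoms or dependence among the global variables. In Setting II it also persists under local blocks of any fixed size. This agrees with the experiments of Shah et al. (2015) on a weighted model.

### 5.2. A Linear-Gaussian Model with Weights

The linear-Gaussian experiment of Paisley et al. (2011) has $x_n\sim N(\sum_kz_{nk}w_{nk}\phi_k,I)$, with $w_{nk}\sim N(0,1)$, $\phi_k\sim N(0,\varsigma^2I)$ and $\varsigma^2=10^6$. It uses point masses for $q(z_{nk})$. With that choice, a direct argument excludes rare features at every fixed point. We take independent Gaussian factors $q(w_{nk})$ and $q(\phi_k)$.

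**Proposition 2** *Consider any data set and any fixed point of the coordinate updates for $z$, $w$ and $\phi$. Suppose feature $k$ is used by $n_k\ge1$ observations and $A_k:=\mathbb E_Q|\phi_k|^2\le D\varsigma^2$. Then*

$$\mathbb E_Q\ln\frac{\pi_k}{1-\pi_k}\ge-\frac{A_k}2.\tag{7}$$

The right side does not involve $N$. Under the beta process, in contrast, features of bounded norm occur with arbitrarily small probabilities.

## 6. Conclusion

We have shown that, in the unweighted models of Section 2, factorizing the local posterior imposes a truncation that does not grow with the data. The resulting variational posterior is inconsistent even when the prior generated the data.

Our $K_*$ comes from a covering argument and is at least exponential in $D$, so it is not a practical rule for choosing $K$. We leave open its true order, the analogue of Theorems 1–4 for weighted features, and how fast blocks must grow to restore consistency.

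## Appendix

### A1. Preliminaries and a Merging Lemma

**The Poisson model satisfies (C1)–(C4).** Put $\lambda_i=s_i+s_0$ and $h=\sum_ih_i$, where $h_i=\lambda_i-x_i\ln\lambda_i+\ln x_i!\ge0$. Differentiation gives (C1) and (C4). Comparison with the Poisson$(\lambda_i/2)$ mass function gives $h_i\ge\lambda_i/2-x_i\ln2$, hence (C2). For (C3), let $j=|x_i-x_i'|\ge1$. Then

$$h_i(x',s)-h_i(x,s)\le j|\ln\lambda_i|+j\ln(1+x_i')\le\eta\lambda_i/2+C_\eta j^2+jx_i',$$

and we use $\lambda_i/2\le h_i(x,s)+jx_i$.

**Conventions.** Put $\tau=F(\theta)-F_*$. To prove (6), it suffices to show $U(\theta)\le C\sqrt\tau$ whenever $\tau\le\tau_0$, for some $\tau_0\in(0,1/4]$. We fix a measurable minimizer $q=q(x)$ in (2).

A small $\epsilon\le1/6$ is chosen below. Until then, constants do not depend on $\epsilon$, and they never depend on $\theta$. In A1–A3, $O(\delta)$ denotes a function of $x$ bounded by $C\delta e^{C|x|}$. Such bounds are preserved by products and are $P$-integrable, which justifies differentiating under $\mathbb E$.

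By (C3), every dictionary satisfies

$$f_\theta(x')\le(1+\eta)f_\theta(x)+C_\eta|x-x'|(1+|x|+|x'|).\tag{8}$$

Average over $x\sim P$, then use (C1) and (C2). When $F(\theta)$ is bounded, this gives

$$f_\theta(x)\le C(1+|x|)^2,\qquad\mathbb E_q|\nabla h|\le C(1+|x|),\qquad\mathbb E_q|s|\le C(1+|x|)^2.\tag{9}$$

The next lemma uses mean-preserving randomized rounding to cancel first-order terms.

**Lemma 2** *Let $t^\circ\in\mathbb R_+^I$ have sum $T$, with $T-\max_kt^\circ_k\ge\sigma>0$. Let $\mathcal J$ be twice continuously differentiable on $\{t\ge0:\sum t_k\le T\}$. Suppose that on this set $\mathcal J\ge\mathcal J(t^\circ)-\tau$ and, for some numbers $a,b,\chi$,*

$$|\partial_k\mathcal J+a|\le\delta,\qquad|\partial_k\partial_l\mathcal J-b+\chi\mathbb I(k=l)|\le\delta.$$

*Then $a\ge-\delta-\tau/\sigma$ and $\chi\le4\delta+2\tau/\sigma^2$.*

*Proof.* Moving to $t=0$ gives $-\tau\le T(a+\delta)$, which proves the first claim.

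Next choose $j$ with probability $t_j^\circ/T$, and move all the mass to coordinate $j$. The displacement $d$ has mean zero and $\sum_kd_k=0$. Put $Y=\sum_kt_k^\circ(T-t_k^\circ)\ge\sigma^2$. Then $\mathbb E|d|_2^2=Y$, and

$$\mathbb E|d|_1^2=4\sum_k\frac{t_k^\circ}T(T-t_k^\circ)^2\le4Y.$$

Taylor's theorem gives $-\tau\le\mathbb E\mathcal J(t^\circ+d)-\mathcal J(t^\circ)\le\frac12(4\delta-\chi)Y$. ∎

**How the lemma is used.** Each feature will have a *mass* and a *type*, with the types in a compact set. We partition that set into finitely many cells of diameter at most $\epsilon$.

Take a list of features in one cell, each of mass at most $\epsilon$. Let $\sigma_0$ be their total mass without the largest, and suppose $\sigma=\min(\sigma_0,\epsilon)>0$. Form a group $I$ by taking the largest feature and adding others until their mass reaches $\sigma$. Then $T\le3\epsilon$ and $T-\max_kt_k^\circ\ge\sigma$. In each case below we prove:

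> **(∗)** Lemma 2 applies to the group with $\delta=C\epsilon$. There are $a_0,\chi_0>0$, independent of $\epsilon$ and $\theta$, such that $\chi\ge\chi_0$ whenever $a\ge-a_0$ and $\tau_0$ is small enough.

Given (∗), fix $\epsilon$ so that $\delta\le\min(a_0/2,\chi_0/8)$, and require $\sqrt{\tau_0}\le a_0/2$. If $\sigma>\sqrt\tau$, the lemma gives $a\ge-a_0$ and then $\chi_0/2\le2\tau/\sigma^2$. So $\sigma\le C\sqrt\tau$ in every case. For small $\tau_0$ this is less than $\epsilon$, and therefore

$$\sigma_0\le C\sqrt\tau.\tag{10}$$

### A2. Proofs of Theorem 1 and Proposition 1

We consider the features with $0<\pi_k\le1/2$ and $\phi_k\in\mathcal C=\{\phi\in S:1/M\le|\phi|\le M\}$. The mass is $\pi_k$ and the type is $\phi_k$. Write $q_k=q(z_k=1)$, and let $s^{-k}$ omit feature $k$. Optimality of $q$ gives

$$\frac{q_k}{1-q_k}=\frac{\pi_k\ell_k}{1-\pi_k},\qquad\ln\ell_k=-\mathbb E_q[h(x,s^{-k}+\phi_k)-h(x,s^{-k})].$$

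By (9) and (C1), $|\ln\ell_k|$, $|\ln\ell_\phi|$ and $|\ln\ell_{2\phi}|$ are at most $C(1+|x|)$ for $\phi\in\mathcal C$.

**Features of large mass.** Suppose $n\ge1$ of these features have $\pi_k>\epsilon$. At a fixed point $x\in\mathcal X$, each has $q_k(1-q_k)\ge c\epsilon$. Let $z'$ be an independent copy of $z$ under $q$. Symmetrization and Khintchine's inequality give

$$2\mathbb E_q|s|\ge c\,\mathbb E\Big(\sum_k(z_k-z_k')^2|\phi_k|^2\Big)^{1/2}\ge c'\epsilon\sqrt n.$$

The last step uses $\sqrt y\ge y/\sqrt n$ for $0\le y\le n$. By (9), $n\le C/\epsilon^2$.

**Adding a feature.** For $\phi\in\mathcal C$, add the feature $2\phi$ with probability $t\le1/2$. Give it the variational probability $t\ell_{2\phi}/(1-t+t\ell_{2\phi})$, and leave the other factors unchanged. Then $J$ changes by exactly

$$-\ln(1-t+t\ell_{2\phi})=-t(\ell_{2\phi}-1)+O(t^2).$$

The expected change is at least $-\tau$. Taking $t=\sqrt\tau$, or $t\downarrow0$ if $\tau=0$, gives

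$$\mathbb E\ell_{2\phi}\le1+C\sqrt\tau.\tag{11}$$

**Varying a group.** Let $I$ be a group as in A1, let $\phi$ be one of its types, and put $\ell=\ell_\phi$. For $k\in I$, replace $\pi_k$ by $t_k$, where $\sum t_k\le3\epsilon$. Replace $q_k$ by

$$q_k(t_k)=\frac{t_k\ell_k}{1-t_k+t_k\ell_k}=O(t_k),$$

holding $\ell_k$ fixed. Call the resulting objective $J(t)$, and put $\mathcal J=\mathbb EJ$. Then $\mathcal J\ge F_*$, and $\mathcal J=F(\theta)$ at the original masses.

The KL term of feature $k$ is $q_k(t_k)\ln\ell_k-\ln(1-t_k+t_k\ell_k)$. Let $\Delta_k(t)$ be the expected first difference of $h$ in $z_k$ under the new distribution. Let $\Delta_{kl}(t)$ be the expected mixed difference in $z_k,z_l$. Then

$$\begin{aligned}
\partial_kJ&=q_k'\,(\Delta_k+\ln\ell_k)-\frac{\ell_k-1}{1-t_k+t_k\ell_k},\\
\partial_k^2J&=q_k''\,(\Delta_k+\ln\ell_k)+\frac{(\ell_k-1)^2}{(1-t_k+t_k\ell_k)^2},\\
\partial_k\partial_lJ&=q_k'q_l'\,\Delta_{kl}\qquad(k\ne l).
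\end{aligned}$$

Under both the old and the new distribution, $\sum_{k\in I}z_k|\phi_k|$ has mean $O(\epsilon)$. Also $|\phi_k-\phi|\le\epsilon$. Hence (C1) and (9) give

$$\Delta_k=-\ln\ell+O(\epsilon),\qquad\ln\ell_k=\ln\ell+O(\epsilon),\qquad\Delta_{kl}=\kappa+O(\epsilon),$$

uniformly in the size of $I$. Furthermore $q_k'=\ell+O(\epsilon)$ and $q_k''=O(1)$. So Lemma 2 applies with $\delta=C\epsilon$ and

$$a=\mathbb E\ell-1,\qquad b=\mathbb E[\kappa\ell^2],\qquad\chi=\mathbb E[\kappa\ell^2-(\ell-1)^2].$$

**A lower bound on $\chi$.** The quantity $\kappa$ is an average of $\phi^\top\nabla^2h\,\phi\ge0$ over points within $2M$ of $s$. By (9) and Markov's inequality,

$$\kappa\ge\kappa_0(x,\phi):=\tfrac12\min\{\phi^\top\nabla^2h(x,s)\phi:\ s\in S,\ |s|\le C(1+|x|)^2\}.$$

The function $e^{-\kappa}-1+\kappa$ increases on $[0,\infty)$. So the last term of (5) is at least

$$\mathbb E\big[(e^{-\kappa_0}-1+\kappa_0)e^{-C(1+|X|)}\big].$$

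This does not depend on $\theta$. It is continuous in $\phi$ by dominated convergence, and positive by (C4). It is therefore at least some $2\chi_0>0$ on $\mathcal C$. Now (5) and (11) give $\chi\ge2a-C\sqrt\tau+2\chi_0$, which proves (∗).

Discard the features of mass above $\epsilon$, and the largest remaining feature in each cell. Their number is bounded by a constant $K_*$. By (10), the rest have total probability at most $C\sqrt\tau$. This proves Theorem 1. ∎

**Proof of Proposition 1.** The count of large masses and the derivative estimates used only an upper bound on $F(\theta)$. Suppose two features with norms in $[1,M]$ and masses in $(0,\epsilon]$ share a cell. Use them as the group.

The function $\mathcal J$ bounds the perturbed $F$ from above, with equality at the original masses. So it has an interior local minimum there. The vanishing gradient gives $a\ge-C\epsilon$, and the Hessian in direction $(1,-1)$ gives $\chi\le C\epsilon$. But $\kappa=|\phi|^2\ge1$, so $\chi\ge\mathbb E[2\ell-1]=1+2a$. This is a contradiction for small $\epsilon$. ∎

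### A3. Proof of Theorem 2

**Coordinates.** Features with $\pi_k=1$ can shift $s$ by any vector at no cost. We may therefore allow a free intercept without changing $F_*$, and absorb the constant features into it. Replacing $(\pi_k,\phi_k)$ by $(1-\pi_k,-\phi_k)$ and adjusting the intercept changes neither $F$ nor $v_k$. So assume $0<\pi_k\le1/2$, and write

$$s=\mu+\sum_k\xi_ke_k,\qquad e_k=\phi_k/|\phi_k|,\qquad\xi_k=(z_k-\pi_k)|\phi_k|.$$

We assign each feature a mass $t$ and a type $(y,e)$. There are two kinds, with separate cells.

- A *strong* feature has $|\phi_k|\ge1$. We put $t_k=\pi_k$ and $y_k=|\phi_k|$.
- A *weak* feature has $|\phi_k|<1$. We put $t_k=v_k$ and $y_k=(1-2\pi_k)|\phi_k|\in[0,1]$.

In both cases $t_k/2\le v_k\le B^2t_k$. When masses are varied, we keep $\mu$ and the types fixed, and mass zero means $\xi_k=0$.

For a weak feature, $\xi$ is the mean-zero variable supported on the roots of

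$$\xi^2=y\xi+t.\tag{12}$$

Conversely, (12) defines an allowed feature for all $0<t\le1$ and $|y|\le2$, because then $|\phi|^2=y^2+4t\le8<B^2$.

**The block objective.** For a block $\beta$, put $\xi_\beta=\sum_{k\in\beta}\xi_ke_k$ and

$$\Gamma_\beta(\lambda)=\ln\mathbb E_{p_\theta}\exp\{\lambda\cdot\xi_\beta-\tfrac12|\xi_\beta|^2\}.$$

Let $q_\beta$ be the prior tilted by this exponential at $\lambda=\lambda_\beta$. Under $q_\beta$, the mean of $\xi_\beta$ is $m_\beta=\nabla\Gamma_\beta(\lambda_\beta)$. Substitution in (2) gives

$$J=\tfrac12|r|^2+\sum_\beta\big[\lambda_\beta\cdot m_\beta-\tfrac12|m_\beta|^2-\Gamma_\beta(\lambda_\beta)\big],\qquad r=x-\mu-\sum_\beta m_\beta.\tag{13}$$

By coordinate optimality, the minimizing $q$ has this form with $\lambda_\beta=r+m_\beta$. Since $|r|^2\le2f_\theta$ and $|\xi_\beta|\le LB$, (9) gives $|r|+|\lambda_\beta|\le C(1+|x|)$.

At $x=0$, the density of $q_\beta$ with respect to its prior is thus bounded below. Hence

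$$C\ge f_\theta(0)\ge\tfrac12\sum_\beta\mathbb E_q|\xi_\beta-m_\beta|^2\ge c\sum_kv_k.$$

Call a block *light* if all its masses are at most $\epsilon$. At most $C/\epsilon$ blocks are not light.

Shifting $\mu$ by $\mathbb Er$ with $q$ fixed lowers the expected objective by $\frac12|\mathbb Er|^2$. Therefore

$$|\mathbb Er|\le\sqrt{2\tau}.\tag{14}$$

The function $\Gamma_\beta$ is smooth in $\lambda$ and in all masses and types, including at mass zero. Each partial derivative is bounded by $Ce^{C|\lambda|}$. For strong features this follows from the explicit two-term expectation. For weak features it follows from the formula

$$\mathbb Eg(\xi)=\frac1{2\pi i}\oint_{|\zeta|=4}g(\zeta)\frac{\zeta-y}{\zeta^2-y\zeta-t}\,d\zeta,$$

valid for entire $g$, whose denominator has modulus at least 7. In taking logarithms we use $e^{\Gamma_\beta}\ge e^{-C(1+|\lambda|)}$.

**Varying a group.** Fix a cell. From each light block, list its largest feature in that cell, if it has one. Form the group $I$ from this list, so that its members lie in distinct blocks. Vary their masses in (13) with all $\lambda_\beta$ fixed. For $k\in\beta$,

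$$\partial_kJ=\big(\lambda_\beta-m_\beta(t)-r(t)\big)\cdot\partial_km_\beta-\partial_k\Gamma_\beta.\tag{15}$$

The vector in parentheses vanishes at the original masses and is $O(\epsilon)$ when $\sum_{k\in I}t_k\le3\epsilon$. It does not depend on $t_k$. So, for $l\in I$ in another block $\beta'$,

$$\partial_k^2J=-\partial_k^2\Gamma_\beta+O(\epsilon),\qquad\partial_k\partial_lJ=\partial_km_\beta\cdot\partial_lm_{\beta'}.$$

Fix a type $(y,e)$ in the group. Let $\Gamma$ be the function belonging to a block with a single feature of this type. Let dots denote its derivatives in the mass, evaluated at $t=0$ and at $\lambda=r$, the original residual.

In a light block $m_\beta=O(\epsilon)$, so $\lambda_\beta=r+O(\epsilon)$. Setting the block's masses to zero and moving the type of $k$ to $(y,e)$ changes each derivative by $O(\epsilon)$. Thus Lemma 2 applies to $\mathcal J=\mathbb EJ$ with $\delta=C\epsilon$ and

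$$a=\mathbb E\dot\Gamma,\qquad b=\mathbb E|\nabla\dot\Gamma|^2,\qquad\chi=\mathbb E\big[|\nabla\dot\Gamma|^2+\ddot\Gamma\big].$$

It remains to bound $\chi$ below. Put $u=e\cdot r$ and $\ell_y=e^{yu-y^2/2}$.

**Strong features.** Here $\Gamma=-tyu-t^2y^2/2+\ln(1-t+t\ell_ye^{ty^2})$, so $\dot\Gamma=\ell_y-1-yu$. Since $y\ge1$,

$$|\nabla\dot\Gamma|^2+\ddot\Gamma=y^2\ell_y^2-(\ell_y-1)^2\ge2\ell_y-1=1+2\dot\Gamma+2yu.$$

By (14), $\chi\ge1+2a-C\sqrt\tau$. This proves (∗) for strong features.

**Weak features.** Let $\Lambda$ be the cumulant generating function of $\xi$. By (12),

$$\Gamma=-t/2+\Lambda(u-y/2),\qquad\Lambda''+(\Lambda')^2=y\Lambda'+t,\qquad\Lambda(0)=\Lambda'(0)=0.$$

Write $\Lambda=t\Lambda_1+t^2\Lambda_2+\cdots$. Then $\Lambda_1''=y\Lambda_1'+1$ and $\Lambda_2''=y\Lambda_2'-(\Lambda_1')^2$, which give

$$\Lambda_1(\zeta)=\frac{e^{y\zeta}-1-y\zeta}{y^2},\qquad2\Lambda_2(\zeta)=-\frac{e^{2y\zeta}+4e^{y\zeta}-5-2y\zeta(2e^{y\zeta}+1)}{y^4}.$$

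Here and below, values at $y=0$ are limits. It follows that $\dot\Gamma=\psi_y:=(\ell_y-1-yu)/y^2$ and that $|\nabla\dot\Gamma|^2+\ddot\Gamma=(\Lambda_1')^2+2\Lambda_2$ at $\zeta=u-y/2$. The counterpart of (5) is

$$|\nabla\dot\Gamma|^2+\ddot\Gamma=\nu(y)\,\ell_{2y}-4\,\frac{\psi_{2y}-\psi_y-y\,\partial_y\psi_y}{y^2},\qquad\nu(y)=\frac{1-(1-y^2)e^{y^2}}{y^4}.\tag{16}$$

To check (16), multiply by $y^4$ and use $\ell_y^2=e^{y^2}\ell_{2y}$. Both sides become

$$(y^2-1)\ell_y^2+4(yu-y^2-1)\ell_y+2yu+5.$$

We have $\nu(y)=\sum_{j\ge2}(j-1)y^{2j-4}/j!\ge1/2$. For small $\tau_0$, Jensen's inequality and (14) give $\mathbb E\ell_{2y}\ge e^{-3}$. Define $\Psi(y')=\mathbb E\psi_{y'}$ for $|y'|\le2$, with $e$ fixed. Its first three derivatives are bounded by $C$, and $\Psi(y)=a$. By (16),

$$\chi\ge\tfrac12e^{-3}-4\Xi,\qquad\Xi=\frac{\Psi(2y)-\Psi(y)-y\Psi'(y)}{y^2}.\tag{17}$$

To bound $\Xi$, add a new block containing one feature defined by (12), with type $(y',e)$, mass $t$ and tilt $\lambda=r$. By (15), the expected objective changes by at most $-t\Psi(y')+Ct^2$. As in (11), this gives $\Psi\le C\sqrt\tau$ on $[-2,2]$.

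Now let $\eta\in(0,1)$ and put $a_0=\eta^6$. Suppose $a\ge-a_0$ and $\tau_0$ is small. Then $\Psi\le\eta^6$ on $[-2,2]$ and $\Psi(y)\ge-\eta^6$. Taylor expansion at the points $y\pm\eta^3$ gives $|\Psi'(y)|\le C\eta^3$. Adding the expansions at $y\pm\eta^2$ gives $\Psi''(y)\le C\eta^2$. There are two cases.

- If $y\ge\eta^2$, then $\Xi\le2\eta^6/\eta^4+C\eta^3/\eta^2\le C\eta$.
- If $y<\eta^2$, then $\Xi\le\frac12\Psi''(y)+Cy\le C\eta^2$.

For a small fixed $\eta$, (17) gives $\chi\ge e^{-3}/4$. This proves (∗) for weak features.

**Counting.** Discard the blocks that are not light. For each cell, also discard the block containing the largest listed feature. This removes a bounded number $K_*$ of features. The mass remaining in each cell is at most $L\sigma_0$. So (10) gives $U(\theta)\le C\sqrt\tau$, which proves (6).

**Attainment.** Along a minimizing sequence, $U\to0$. Send the masses of all but the $K_*$ features of largest variance to zero, with the tilts fixed. Formula (15) holds for every feature, and it is $O(1)$ while the total mass removed is at most one. So $F$ increases by at most $CU$, and the sequence is still minimizing.

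The intercepts are now bounded, because $|r|\le C$ at $x=0$ and $|\sum_\beta m_\beta|\le K_*B$. Pass to a convergent subsequence with a fixed block partition. The function $J$ is lower semicontinuous in $(\theta,q)$, and $q$ ranges over a compact set. So $f_\theta(x)$ is lower semicontinuous in $\theta$, and by Fatou's lemma the limit attains $F_*$. Its intercept needs a bounded number of constant features, and we enlarge $K_*$ to include them.

Every constant in this proof depends on $P$ only through upper bounds on its exponential moments. ∎

### A4. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** In the objective of Paisley et al. (2011), $G_N(Q)$ is the KL divergence from $Q$ to an unnormalized prior weight on the global variables. Their bound (14) can only increase it. The weight of each vector of rounds is at most $\gamma^K$, so the total weight is at most $R^K\mathbb E\gamma^K$. By Jensen's inequality, $G_N\ge-O(K\ln(KR))=-o(N)$. This is (V1).

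For (V2), fix $\eta>0$ and a dictionary $\theta^\circ$ with $F(\theta^\circ)\le F_*+\eta$. For large $N$, it fits among the $K$ indices with its blocks intact. Put all atoms in round one, so that $\pi_k=V_k$. Take $q(\alpha)$ and $q(\gamma)$ equal to their priors.

On the indices used by $\theta^\circ$, let $q_n$ be optimal for $\theta^\circ$ at $x_n$. Choose $q(V_k)$ and $q(\phi_k)$, independent of $N$, concentrated near $\pi_k^\circ$ and $\phi_k^\circ$. The KL term of $J$ is linear in $\ln\pi_k$ and $\ln(1-\pi_k)$, and a logarithm that is infinite at $\theta^\circ$ has coefficient zero. The loss term is controlled by (C1) and (9). So these factors can be chosen to add at most $\eta(1+|x_n|)$ to $f_{\theta^\circ}(x_n)$.

On the other indices, take $z_{nk}=0$, $q(V_k)=\text{Beta}(1,N)$, and one fixed $q(\phi_k)$ of finite divergence. Each such index costs $1/N$ per observation. Altogether $G_N=O(K\ln N+K^2)=o(N)$, where $K^2$ covers the log factorial or its bound. The strong law gives $\liminf N^{-1}\sup\mathcal L_N\ge-F_*-C\eta$. Now let $\eta\downarrow0$. ∎

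**Proof of Theorem 3.** Put $F_N(\theta)=N^{-1}\sum_nf_\theta(x_n)$. Since $J_\theta\ge f_\theta$, (V1) and (V2) give $\mathbb E_{Q_N}F_N\le F_*+o(1)$.

Almost surely, the empirical distribution converges to $P$ in quadratic Wasserstein distance. Integrate (8) against an optimal coupling and apply the Cauchy–Schwarz inequality. For each $\eta>0$ this gives

$$F(\theta)\le(1+\eta)F_N(\theta)+o(1),$$

uniformly over all dictionaries. Hence $\mathbb E_{Q_N}[F-F_*]\to0$. The claim follows from (6) and Markov's inequality. ∎

### A5. Proof of Theorem 4

Put $\omega_k=\ln\{\pi_k/(1-\pi_k)\}$. Call $H$ *regular* if:

1. $\sum_k\pi_ke^{t|\phi_k|}<\infty$ for all $t$;
2. the $\omega_k$ are finite and nonzero, and the vectors $\phi_k/\omega_k$ are distinct;
3. no nonempty finite subfamily of the $\phi_k$ sums to zero.

Almost every $H$ is regular. For the first property, the integral of $\min(1,pe^{t|\phi|})$ against the intensity is at most $C\int(1+t|\phi|)H_0(d\phi)<\infty$ for $t\ge0$, so Campbell's theorem applies. The other two hold because the intensity has a density. By the first property, $P_H$ has all exponential moments in both models. Condition (C4) holds in the Poisson model because $s_0>0$.

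**Part (a).** We show that $P_H$ determines a regular $H$, using the classical method of zeros (see Linnik & Ostrovskii, 1977). First, $P_H$ determines the law of $s$. This follows from characteristic functions in the Gaussian model and from generating functions in the Poisson model. So $P_H$ determines the entire function

$$\mathbb Ee^{\zeta\cdot s}=\prod_k(1-\pi_k+\pi_ke^{\zeta\cdot\phi_k}),\qquad\zeta\in\mathbb C^D.$$

The product converges absolutely and locally uniformly. Its zero set is therefore the union of the hyperplanes

$$\zeta\cdot(\phi_k/\omega_k)=-1+ij\pi/\omega_k,\qquad j\text{ odd}.$$

A hyperplane contained in a countable union of hyperplanes is one of them. Also, a hyperplane has at most one equation $\zeta\cdot a=-1+iy$ with $a$ and $y$ real. So the zero set determines each vector $\phi_k/\omega_k$, and the smallest $|y|$ occurring with that vector determines $|\omega_k|$.

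Each feature is thus determined up to the reflection $(\pi_k,\phi_k)\mapsto(1-\pi_k,-\phi_k)$. Two regular measures can differ by only finitely many reflections, since each has finitely many $\pi_k>1/2$. Reflecting a finite set $I$ translates the law of $s$ by $-\sum_{k\in I}\phi_k$. By the third property, $I$ is empty.

Doob's theorem (Doob, 1949) states that, in an identifiable measurable i.i.d. model whose parameter and sample spaces are Borel subsets of Polish spaces, the posterior is consistent at prior-almost every parameter. Applying it to the regular set gives (a).

**Part (b).** Choose $M$ with $H_0\{1/M<|\phi|<M\}>0$. Almost surely, $H$ has infinitely many features in this shell. Let $K_*$ be the constant for $P=P_H$. For some $\eta>0$, more than $K_*$ of these features have $\eta<\pi_k<1/2$.

The point measures with this property form a vaguely open neighborhood of $H$. On it, $U\ge\eta/(2M^2)$ in either setting. Theorem 3 gives (b).

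**Part (c).** Let $\mathcal M$ be the set of mixtures of at most $2^{K_*}$ Gaussians with covariance $I$. In $P_\theta$, replace all but the $K_*$ features of largest variance by their means. The result lies in $\mathcal M$. It is within $\sqrt{U(\theta)}$ of $P_\theta$ in total variation, because $\|N(a,I)-N(a',I)\|_{TV}\le|a-a'|$.

If elements of $\mathcal M$ converged to $P_H$, their mixing distributions would converge weakly to the law of $s$, by characteristic functions. That law would then have at most $2^{K_*}$ support points. This is impossible for a sum of infinitely many nondegenerate independent terms. So $P_H$ is at positive distance from $\mathcal M$, and Theorem 3 gives (c). ∎

### A6. Proof of Proposition 2

Write $A=A_k$ and $\omega=\mathbb E_Q\ln\{\pi_k/(1-\pi_k)\}$. All sums run over the $n_k$ observations that use feature $k$. Let $r_n$ be the expected residual with that feature omitted. At a fixed point, $q(w_{nk})=N(m_n,\sigma^2)$ and $q(\phi_k)=N(\mu,\rho I)$, where

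$$\sigma^2=\frac1{1+A},\qquad m_n=\frac{\mu\cdot r_n}{1+A},\qquad\frac1\rho=\frac1{\varsigma^2}+\sum(m_n^2+\sigma^2),\qquad\mu=\rho\sum m_nr_n.$$

Put $Y=\sum m_n^2$. The second and fourth equations give $|\mu|^2/\rho=(1+A)Y$. Since $A=|\mu|^2+D\rho$, we also have $|\mu|^2/\rho=A/\rho-D$. Therefore

$$Y=\frac{n_kA}{1+A}+\frac A{\varsigma^2}-D\le\frac{n_kA}{1+A}.$$

The update keeps $z_{nk}=1$ only if $\omega+m_n\,\mu\cdot r_n-\frac A2(m_n^2+\sigma^2)\ge0$. Summing these inequalities gives

$$-n_k\omega\le\Big(1+\frac A2\Big)Y-\frac{n_kA}{2(1+A)}\le\frac{n_kA}2,$$

which is (7). ∎
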